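\documentclass{amsproc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Z}{\mathbb{Z}}

\title[Fair Rest in Asynchronous Round-Robin Tournaments]{Fair Rest in Asynchronous Round-Robin Tournaments with an Even Number of Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{sports scheduling, round-robin tournament, fairness, rest difference, one-factorization}

\begin{document}

\begin{abstract}
In an asynchronous round-robin tournament, the games are played one at a time. Suksompong asked whether, for an even number $n$ of teams, the games can be ordered so that the rests of two opponents never differ by more than one game. We show that this is possible for every even $n\geq 4$. Moreover, every team can be given a rest of at least $n/2-C$ games between its own games, where $C$ is an absolute constant; no schedule guarantees more than $n/2-2$. The numbers of games played by the teams can simultaneously be kept within a constant of each other, and within one if and only if $4$ divides $n$. We also construct a sequentially uniform one-factorization of $K_n$ of type $(4,\dots,4)$ for every $n\neq 12$ divisible by $4$.
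\end{abstract}

\maketitle

\section{Introduction}

In a single round-robin tournament, each of $n$ teams meets each of the others once. When there is only one venue, or when every game is to be broadcast, the games have to be played one after another, and the tournament is called asynchronous. The order of the games then determines how long the teams can recover. An organizer would like these rests to be long, and would also like the two sides of each game to be equally rested.

Suksompong \cite{Suksompong} introduced three measures of such a schedule. The guaranteed rest time is the shortest rest between two games of a team, the rest difference index is the largest difference between the rests of two opponents, and the games-played difference index records how far one team can get ahead of another. For odd $n$, he found a schedule that is optimal in all three. For even $n\geq 6$, he proved that the three optimal values $n/2-2$, $1$, and $1$ cannot be attained together, and that the circle design has rest difference index $2$. He asked whether rest difference index $1$ is attainable for all even $n$, even at the expense of the other measures. He further asked whether the advantage of the longer rest can then be shared among the teams, and how good one measure can be when the other two are optimal.

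In this paper, we show that rest difference index $1$ is attainable for every even $n\geq 4$, and that it costs only an additive constant in each of the other two measures. In our schedules, every team is the better rested side in half of its games, again up to a constant. If $4$ divides $n$, both indices equal $1$; for other even $n$ this is impossible. We do not optimize the constants, and those that we obtain for $n\equiv 2\pmod 4$ are large.

The closest earlier constructions apply to a sparse set of values of $n$. Dinitz, Dukes, and Stinson \cite{DDS} call a one-factorization of $K_n$ \emph{sequentially uniform of type} $(4,\dots,4)$ if its factors can be ordered cyclically so that any two consecutive ones form a union of $4$-cycles. They construct one for $n=2^tm$ whenever $m$ is odd and $t\geq 2+\lceil\log_2 m\rceil$. Such a factorization yields a schedule with both indices equal to $1$, though not necessarily one with long rests. We obtain these factorizations for all multiples of $4$ other than $12$. Atan and \c{C}avdaro\u{g}lu \cite{AC} and Tuffaha, \c{C}avdaro\u{g}lu, and Atan \cite{TCA} study rest differences when each round is spread over several matchdays, the latter including the case of one game per day. Tuffaha et al.\ eliminate all rest differences when $n$ is a power of $2$ and every matchday has an even number of games. Our results remove the assumption that $n$ is a power of $2$.

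Two other topics are related to ours. Maximizing the rest time alone amounts to determining the matching sequencibility of $K_n$ \cite{Alspach,BKMS}. Sequences of two-edge exchanges in which every edge appears once, which underlie our schedules, have been studied for non-crossing matchings under the name of rainbow cycles \cite{FKMS}.

Table \ref{table:summary} compares our schedules with the circle design.

\begin{table}[ht]
\centering
\begin{tabular}{|p{33mm}|p{18mm}|p{16mm}|p{19mm}|p{19mm}|}
\hline
 & Any schedule & Circle design & This paper, $4\mid n$ & This paper, $4\nmid n$\\ \hline
Rest difference index & $\geq 1$ & $2$ & $1$ & $1$\\ \hline
Guaranteed rest time & $\leq n/2-2$ & $n/2-2$ & $\geq n/2-C$ & $\geq n/2-C$\\ \hline
Games-played difference index & $\geq 1$ & $1$ & $1$ & $\leq C$\\ \hline
\end{tabular}
\vspace{3mm}
\caption{Results for even $n\geq 6$, where $C$ is an absolute constant. The first two columns are from \cite{Suksompong}, and the last two are Theorems \ref{thm:four} and \ref{thm:two}.}
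\label{table:summary}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

Throughout, $n=2k$ is the number of teams, and the constants in $O(\cdot)$ are absolute. A \emph{schedule} numbers the $k(n-1)$ games $1,2,\dots$. Following \cite{Suksompong}, we imagine that all teams take part in a game numbered $0$. The \emph{rest} of a team before one of its games is the number of games strictly between that game and the team's previous one. A game is an \emph{opening game} if it is the first game of both of its teams.

\begin{definition}[\cite{Suksompong}]
The \emph{guaranteed rest time} of a schedule is the least rest of a team before a game other than its first. The \emph{rest difference index} is the largest difference between the rests of two teams before their game against each other. The \emph{games-played difference index} is the largest difference, at any moment, between the numbers of games that two teams have played.
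\end{definition}

The games-played difference index is $1$ exactly when the schedule consists of $n-1$ consecutive \emph{rounds}, each a perfect matching of the teams. The next measure makes the question about sharing the rest advantage quantitative.

\begin{definition}
For each team, consider its games other than the first, and subtract the number in which it has a shorter rest than its opponent from the number in which it has a longer rest. The \emph{rest imbalance} of the schedule is the largest absolute value obtained.
\end{definition}

All of our schedules have the following form.

\begin{definition}
A \emph{block} is a list of at most three pairwise disjoint games. A schedule written as a sequence of blocks is \emph{linked} if, for every game that is not an opening game, the previous games of its two teams are neighbors in one block.
\end{definition}

\begin{lemma}
\label{lem:linked}
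Let $n\geq4$. A linked schedule has rest difference index $1$. By reversing some of its blocks, one obtains a linked schedule with rest imbalance at most $12$, at a loss of at most $4$ in the guaranteed rest time.
\end{lemma}

\begin{proof}
The first claim is immediate. Reversing blocks keeps the schedule linked and moves each game by at most two places.

Associate with each block a vector indexed by the teams. A team that plays in the block and has a further game gets entry $+1$ if its next opponent plays later in the block, and $-1$ if its next opponent plays earlier. All other entries are $0$. Reversing the block negates this vector and changes no other, and the rest imbalance is the $\ell_\infty$-norm of the sum of all the vectors. The Beck--Fiala theorem \cite{BF} states that vectors of $\ell_1$-norm at most $t$ can be given signs so that their sum has $\ell_\infty$-norm at most $2t$. We apply it with $t=6$.
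\end{proof}

Before turning to constructions, we record two limitations.

\begin{proposition}
\label{prop:limits}
Consider a schedule for $n=2k\geq4$ teams with rest difference index $1$.
\begin{itemize}
\item[(a)] If its games-played difference index is $1$, then $4$ divides $n$.
\item[(b)] If $4$ divides $n$ and $n\geq 8$, its guaranteed rest time is at most $k-3$.
\end{itemize}
\end{proposition}

\begin{proof}
In any game that is not an opening game, the previous games of the two teams are numbered $s$ and $s+1$ for some $s\geq0$. Let $\mu_s$ count the games for which this happens with a given $s$. If $s\geq1$ and game $s$ is not the last game of either of its teams, then
\begin{equation}
\label{eq:mu}
\mu_{s-1}+\mu_s=2.
\end{equation}

In (a), the schedule consists of rounds, so $\mu_0=\mu_k=0$ and \eqref{eq:mu} holds for $1\leq s\leq k$. Hence $k$ is even.

For (b), suppose that the guaranteed rest time is at least $k-2$. Then \eqref{eq:mu} holds for $1\leq s\leq (n-2)(k-1)$, and in particular for $s\leq 3k+6$. The number of opening games is $k-\mu_0/2$, so $\mu_0\in\{0,2\}$. Put $e=1-\mu_0/2$. For $s\leq 3k+6$, we have $\mu_s=2$ if $s\equiv e\pmod 2$ and $\mu_s=0$ otherwise.

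Let $s\equiv e\pmod 2$ be in this range. A game counted by $\mu_{s'}$ has number at least $s'+k$. Thus each of the games $1,\dots,s+k-1$ is an opening game or is counted by some $\mu_{s'}$ with $s'<s$. There are exactly $(k-1+e)+(s-e)=s+k-1$ games of these kinds. Comparing $s$ with $s+2$, we see that for $s\leq 3k+4$ the two games counted by $\mu_s$ are $s+k$ and $s+k+1$. Now take $s=2-e$. Since $k$ is even, the eight games $s+jk$ and $s+jk+1$ with $0\leq j\leq3$ involve only four teams, which is impossible.
\end{proof}

\section{Number of teams divisible by four}
\label{sec:four}

In this section, $n=4m$. We first find rounds that can be turned into a linked schedule, and then show that they can be chosen so that the rests are long.

We identify a perfect matching with the involution that exchanges the ends of each edge. Two disjoint perfect matchings commute if and only if their union consists of $4$-cycles. Call a one-factorization $F_1,\dots,F_{n-1}$ of $K_n$ a \emph{commuting sequence} if $F_t$ commutes with $F_{t+1}$ for all $t<n-1$, and call the sequence \emph{cyclic} if $F_{n-1}$ also commutes with $F_1$.

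A commuting sequence gives a linked schedule with rounds $F_1,\dots,F_{n-1}$. Indeed, let two games of $F_t$ form a block when they lie on the same cycle of $F_t\cup F_{t+1}$, and let each game of the last round form a block by itself. The blocks of a round may be played in any order.

Our construction uses four copies of the reflections on which the circle design is based. Let the teams be the pairs $(x,c)$ with $x\in\Z_m$ and $c\in\{0,1,2,3\}$, and call $c$ the \emph{class} of the team. For $s,u,w\in\Z_m$, define perfect matchings by
\begin{align*}
X_s&:\quad (x,0)\leftrightarrow(s-x,1),& (x,2)&\leftrightarrow(-s-x,3),\\
Y_u&:\quad (x,0)\leftrightarrow(u-x,2),& (x,1)&\leftrightarrow(-u-x,3),\\
Z_w&:\quad (x,0)\leftrightarrow(w-x,3),& (x,1)&\leftrightarrow(-w-x,2).
\end{align*}
These $3m$ matchings partition the games between different classes.

A \emph{state} is a triple $(s,u,w)$ of integers. It determines four \emph{centers}
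\[
\zeta_0=\tfrac{s+u+w}2,\qquad \zeta_1=\tfrac{s-u-w}2,\qquad \zeta_2=\tfrac{-s+u-w}2,\qquad \zeta_3=\tfrac{-s-u+w}2,
\]
and gives team $(x,c)$ the new coordinate $y=x-\zeta_c\in\mathbb R/m\Z$. In these coordinates $X_s$, $Y_u$, and $Z_w$ are the maps $(y,c)\mapsto(-y,c\oplus g)$ for $g=1,2,3$, where $\oplus$ is binary addition without carries. They therefore commute with each other and with the involution $V_{s,u,w}:(y,c)\mapsto(-y,c)$.

The \emph{position} of a team in a state is the distance from $y$ to $0$ in $\mathbb R/m\Z$. All four involutions preserve positions. For $0\leq p\leq m/2$, there are $8p+O(1)$ teams with position at most $p$.

The map $V_{s,u,0}$ fixes the teams with $y=-y$. Let $W_{s,u}$ be the perfect matching that agrees with $Z_0$ on these teams and with $V_{s,u,0}$ on the others. The set of fixed teams is invariant under $X_s$ and $Y_u$, so $W_{s,u}$ commutes with both.

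\begin{definition}
For $A\subseteq\Z_m^2$, let $H(A)$ be the bipartite graph on the $2m$ vertices $X_s$ and $Y_u$ with an edge $X_sY_u$ for each $(s,u)\in A$. The set $A$ is \emph{admissible} if both $s+u$ and $s-u$ take every value in $\Z_m$ exactly once on $A$, and every component of $H(A)$ is a path (possibly a single vertex).
\end{definition}

\begin{lemma}
\label{lem:admissible}
If $\Z_m^2$ has an admissible subset, then $K_{4m}$ has a cyclic commuting sequence.
\end{lemma}

\begin{proof}
Let $A$ be admissible. The map $V_{s,u,0}$ sends $(x,c)$ to $(2\zeta_c-x,c)$, and $2\zeta_c=\pm(s\pm u)$ runs through $\Z_m$ as $(s,u)$ runs through $A$. So two teams of one class are exchanged exactly once, and each team is fixed exactly once. Hence the matchings $W_{s,u}$ with $(s,u)\in A$ partition the games inside the classes together with those of $Z_0$. With all $X_s$, all $Y_u$, and $Z_1,\dots,Z_{m-1}$, they form a one-factorization.

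The forest $H(A)$ has $m$ components. Turn each into a list by traversing it and writing $W_{s,u}$ between adjacent vertices $X_s$ and $Y_u$. Every list begins and ends with an $X$ or a $Y$. Concatenating the lists in any order, with $Z_1,\dots,Z_{m-1}$ as separators, gives a commuting sequence.

For $m=1$, this sequence is already cyclic. Let $m\geq2$. Counting an isolated vertex as two ends, we find that $\sum_s(2-\deg X_s)=m$ ends are $X$'s, and likewise $m$ are $Y$'s. So some list has an $X$ at an end and a different list has a $Y$ at an end. Join these two ends directly, and arrange the resulting $m-1$ lists and the $m-1$ separators alternately on a circle.
\end{proof}

\begin{theorem}
\label{thm:factorization}
For every $n$ divisible by $4$, the graph $K_n$ has a commuting sequence. If $n\neq12$, it has a cyclic one, that is, a sequentially uniform one-factorization of type $(4,\dots,4)$.
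\end{theorem}

\begin{proof}
We use induction on $m=n/4$ and distinguish four cases.
\begin{itemize}
\item \emph{$m$ is odd and $3\nmid m$.} The set $\{(3b,b):b\in\Z_m\}$ is admissible.

\item \emph{$m$ is odd, $3\mid m$, and $m\geq9$.} Start from the same set. For $b=0,2,\dots,m/3-1$, replace $(3b,b)$ and $(3b+3,b+1)$ by $(3b+1,b-1)$ and $(3b+2,b+2)$. This preserves the sums and the differences. Each new pair has a first coordinate of its own, and the remaining old pairs use each first coordinate at most twice. The second coordinates are distinct among the new pairs and also among the old pairs. Hence all degrees in $H(A)$ are at most $2$. A cycle could use only old pairs, and no two of these share a second coordinate, so there is no cycle.

\item \emph{$m=3$.} See Figure \ref{fig:twelve}.

\item \emph{$m$ is even.} We use the standard doubling. Take a commuting sequence $(F_t)$ for $K_{n/2}$, and replace each vertex $a$ by $(a,0)$ and $(a,1)$. For each $t$ in turn, list the maps $(a,\delta)\mapsto(F_t(a),\delta)$ and $(a,\delta)\mapsto(F_t(a),1-\delta)$. Finish with $(a,\delta)\mapsto(a,1-\delta)$, which commutes with all of them. \qedhere
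\end{itemize}
\end{proof}

\begin{figure}[ht]
\centering
\begin{tabular}{r|cc|cc|cc}
$F_1$ & 1--5 & 2--12 & 3--8 & 4--9 & 6--11 & 7--10\\
$F_2$ & 1--12 & 6--7 & 2--5 & 3--9 & 4--8 & 10--11\\
$F_3$ & 1--6 & 2--9 & 3--5 & 4--10 & 7--12 & 8--11\\
$F_4$ & 1--9 & 7--8 & 2--6 & 3--10 & 4--5 & 11--12\\
$F_5$ & 1--7 & 2--10 & 3--6 & 4--11 & 5--12 & 8--9\\
$F_6$ & 1--10 & 5--8 & 2--7 & 3--11 & 4--6 & 9--12\\
$F_7$ & 1--8 & 2--11 & 3--7 & 4--12 & 5--10 & 6--9\\
$F_8$ & 1--11 & 4--7 & 2--8 & 3--12 & 5--6 & 9--10\\
$F_9$ & 1--4 & 2--3 & 5--9 & 7--11 & 6--10 & 8--12\\
$F_{10}$ & 1--2 & 3--4 & 5--7 & 9--11 & 6--8 & 10--12\\
$F_{11}$ & 1--3 & 2--4 & 5--11 & 7--9 & 6--12 & 8--10
\end{tabular}
\caption{A commuting sequence for $n=12$. Read row by row, it is a schedule with both indices equal to $1$.}
\label{fig:twelve}
\end{figure}

Theorem \ref{thm:factorization} also gives the extension of \cite{TCA} mentioned in the introduction. Suppose that each round is spread over matchdays with prescribed even numbers of games. If we put the two games of each block on the same day, then any two opponents after the first round played their previous games on the same day.

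To obtain long rests, we need a commuting sequence along which the state changes slowly. This calls for an admissible set whose edges lie on a bounded number of paths. Define the \emph{staircase}
\[
S(s,u,r)=\{(s+3j,\,u+j),\ (s+3j,\,u+j+1):0\leq j<r\}.
\]
Its sums are $s+u+4j$ and $s+u+4j+1$ for $0\leq j<r$, and its differences are the integers in $[s-u-1,\,s-u+2r-2]$. Its edges form a path through $Y_u,Y_{u+1},\dots,Y_{u+r}$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|c|l|l|}
\hline
$m\bmod 12$ & Staircases & Further pairs\\ \hline
$0,8$ & $S(1,0,q)$, $S(3q+2,q+1,q)$ & \\ \hline
$4$ & $S(1,0,q)$, $S(3q+4,q+3,q)$ & \\ \hline
$2,10$ & $S(1,0,2q+1)$ & \\ \hline
$6$ & $S(1,0,q+1)$, $S(3q+8,q+5,q-2)$, & \\
 & $S(6q+3,2q+4,2)$ & \\ \hline
$1$ & $S(1,0,q)$, $S(3q+3,q+1,q-1)$ & $(-2,0)$, $(3q,q)$, $\langle1,1\rangle$\\ \hline
$5$ & $S(1,0,q)$, $S(3q+5,q+3,q-2)$ & $(-2,0)$, $(3q+2,q+2)$,\\
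 & & $\langle-1,2\rangle$, $\langle1,1\rangle$, $\langle2,4\rangle$\\ \hline
$9$ & $S(1,0,q)$, $S(3q+5,q+3,q-2)$ & $(-2,0)$, $(3q+2,q+2)$,\\
 & & $\langle-1,2\rangle$, $\langle0,2\rangle$, $\langle3,3\rangle$\\ \hline
$7,11$ & $S(1,0,q)$, $S(3q+4,q+2,q)$ & $(-2,0)$, $(3q+1,q+1)$, $\langle4,2\rangle$\\ \hline
$3$ & $S(1,0,q)$, $S(3q+8,q+6,q-2)$ & $(-2,0)$, $(3q+1,q+1)$, $\langle2,4\rangle$,\\
 & & $\langle3,6\rangle$, $\langle5,5\rangle$, $\langle6,7\rangle$, $\langle8,6\rangle$\\ \hline
\end{tabular}
\vspace{3mm}
\caption{Admissible sets for $m\geq36$. Here $q=\lfloor m/4\rfloor$, and $\langle a,b\rangle$ stands for $(6q+a,2q+b)$.}
\label{table:sets}
\end{table}

\begin{lemma}
\label{lem:table}
For $m\geq36$, the set given in Table \ref{table:sets} is admissible.
\end{lemma}

\begin{proof}
The formulas above show, row by row, that the sums and the differences are complete residue systems. For example, let $m=4q+1\equiv5\pmod{12}$. The staircases miss the sums $-2,3,-1,0,4$ and the differences $-2,2q,-4,-1,-3$, and the five further pairs supply them in this order.

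The second coordinates lie in $[0,2q+7]$. Each is used at most twice, and different staircases use disjoint intervals of them. As integers, the first coordinates are not shared between different staircases, and each further pair has its own. Hence $H(A)$ is a union of paths, provided that distinct first coordinates remain distinct modulo $m$.

All first coordinates lie in $[-2,6q+8]$. A coincidence would therefore involve $s$ and $s+m$ with $-2\leq s\leq 2q+8<3q$. Such an $s$ is $1$ modulo $3$, and $s+m>3q+2$. But no row has a first coordinate larger than $3q+2$ that is congruent to $m+1$ modulo $3$.
\end{proof}

\begin{theorem}
\label{thm:four}
There is a constant $C$ such that for every $n$ divisible by $4$, some schedule for $n$ teams has rest difference index $1$, games-played difference index $1$, guaranteed rest time at least $n/2-C$, and rest imbalance at most $12$.
\end{theorem}

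\begin{proof}
By Lemma \ref{lem:linked}, it suffices to find a linked schedule that comes from a commuting sequence and has guaranteed rest time $k-O(1)$. By Theorem \ref{thm:factorization}, we may assume that $m\geq36$.

Let $A$ be the set in Table \ref{table:sets}. Its pairs satisfy $s=3u+O(1)$, and only $O(1)$ components of $H(A)$ contain a vertex $Y_u$ with $0\leq u\leq2q+7$. Its first coordinates advance in steps of $3$, with $O(1)$ exceptions, and go around $\Z_m$ less than twice. Thus at most $2r/3+O(1)$ of any $r$ consecutive residues are first coordinates, so the indices of the isolated vertices $X_s$ have bounded gaps in $\Z_m$.

Order the lists in the proof of Lemma \ref{lem:admissible} as follows. First take the components that contain a $Y$, ordered and oriented so that $Y_0,\dots,Y_{m-1}$ occur in this order. Then take the isolated vertices $X_s$ in cyclic order, starting from the last value of $s$ used so far. Insert $Z_1,\dots,Z_{m-1}$ in this order as separators.

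Give each round the state $(s,u,w)$ formed by the most recent indices of each kind, initially $0$, except that $w=0$ for a round $W_{s,u}$. For the isolated $X_s$, use increasing integer representatives. Since the rounds $W_{s,u}$ lie in the first $O(1)$ lists, the observations above show that the states of consecutive rounds differ by $O(1)$.

It follows that the position of a team changes by $O(1)$ from one round to the next. Opponents have equal positions, so the positions within a block differ by $O(1)$. Play the blocks of each round in increasing order of their least position. A team with position $p$ then plays game $4p+O(1)$ of the round, and so all of its rests after its first game are $k+O(1)$.
\end{proof}

\section{Number of teams not divisible by four}
\label{sec:two}

In this section, $n\equiv2\pmod4$. By Proposition \ref{prop:limits}, we can no longer work with rounds. If we disregard the other measures, rest difference index $1$ follows quickly from the previous section.

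\begin{lemma}
\label{lem:small}
For every $n\equiv2\pmod4$, there is a linked schedule for $n$ teams.
\end{lemma}

\begin{proof}
The case $n=2$ is trivial. Otherwise, set aside two teams $\alpha$ and $\beta$. Play the schedule given by Theorem \ref{thm:factorization} on the others, but stop before its last round $a_1b_1,\dots,a_rb_r$. Continue with the block $(\alpha\beta,a_1b_1)$. Then, for $i=1,\dots,r$, play the two blocks
\[
(\alpha a_i,\ \beta b_i),\qquad(\alpha b_i,\ a_{i+1}b_{i+1},\ \beta a_i),
\]
omitting the middle game when $i=r$. The result is linked.
\end{proof}

In this schedule, $\alpha$ and $\beta$ get almost no rest. For long rests, the teams that are set aside have to play at a steady pace throughout the tournament. We will arrange this by sending waves of short pauses through a schedule for the other teams. Only a bounded number of teams pause at any moment, and each team uses one of its pauses to meet the teams that were set aside.

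It is convenient to work in continuous time. A \emph{process} on a finite set is a partition of the set into pairs and singletons that changes over time by three kinds of \emph{moves}. A \emph{switch} replaces pairs $ab,cd$ by $ac,bd$, a \emph{split} replaces a pair by two singletons, and a \emph{merge} does the reverse. Simultaneous moves involve disjoint sets. An \emph{appearance} of a pair or singleton is a maximal time interval during which it is present.

Suppose that a process on the teams has only pairs and switches. Starting at any time, play each game at the moment when its appearance ends, and let the two games ended by a switch form a block. The resulting sequence is linked: each game is either present at the start, or created by the switch at which its two teams last played.

\begin{theorem}
\label{thm:two}
There is a constant $C$ such that for every $n\geq6$ with $n\equiv2\pmod4$, some schedule for $n$ teams has rest difference index $1$, games-played difference index at most $C$, guaranteed rest time at least $n/2-C$, and rest imbalance at most $12$.
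\end{theorem}

\begin{proof}
Suppose that a schedule has guaranteed rest time $k-O(1)$. Counting from both ends of the schedule shows that the $r$th game of every team has number $rk+O(n)$, so the games-played difference index is $O(1)$. By Lemmas \ref{lem:linked} and \ref{lem:small}, it therefore suffices to construct, for large $n$, a linked schedule with guaranteed rest time $k-O(1)$.

Let $G=\Z_2^7=\{g_0=0,g_1,\dots,g_R\}$, where $R=127$, and let $L=2|G|$. Write
\[
k=4m|G|+h,\qquad m\equiv1\pmod 6,\qquad 0<h<24|G|.
\]
Note that $h$ is odd. Call the elements of $\Z_m\times\{0,1,2,3\}$ \emph{cells}. We group the teams into $k$ \emph{duos} of two teams each. There is one \emph{regular} duo $(P,\gamma)$ for each cell $P$ and each $\gamma\in G$, and there are $h$ further duos $z_1,\dots,z_h$, called \emph{hosts}. By Lemma \ref{lem:small}, we can fix a linked schedule for the $2h$ host teams, with $B=O(1)$ blocks. Its opening games form a perfect matching, which we take to consist of the games inside the duos.

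We construct a process first on the cells, then on the duos, and finally on the teams.

\medskip
\emph{Step 1: Cells.} Apply the notation of Section \ref{sec:four} to the cells. At the four \emph{steps} $4j,\dots,4j+3$, where $j\in\Z$, use the state $(2j,2j,2j)$. Its centers are $\zeta_c=v_cj$, where $(v_0,v_1,v_2,v_3)=(3,-1,-1,-1)$. Let the matchings $M_t$ at these steps be
\[
X_{2j},\qquad V_{2j,2j,2j},\qquad Y_{2j},\qquad Z_{2j},
\]
except that the four cells fixed by $V_{2j,2j,2j}$ keep their partners from $X_{2j}$. Consecutive matchings differ by disjoint switches. The matchings and the positions have period $4m$. Since $m$ is coprime to $6$, every pair of cells has exactly one appearance per period. An appearance lasts one step, except for those of the fixed cells, which last two steps and which we call \emph{long}.

For a switch $f$ leading from $M_{t-1}$ to $M_t$, put $t(f)=t$, and let $p(f)$ be the least position of its four cells at step $t$. A position changes by at most $3$ when the state changes, so these four positions lie in $[p(f),p(f)+6]$. Hence $|p(f')-p(f)|\leq9$ for consecutive switches $f,f'$ of a cell. Define
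\[
\varphi(f)=\frac{R\,t(f)-8p(f)}{4m}.
\]
As $R>72$, consecutive switches satisfy $0<\varphi(f')-\varphi(f)=O(1/m)$. If $\varphi(f)<q\leq\varphi(f')$ for an integer $q$, we say that the appearance from $f$ to $f'$, and each of its two cells, \emph{crosses wave $q$ at step $t(f')$}. Every cell crosses every wave exactly once, and there are $R$ waves per period. If a cell crosses wave $q$ at step $t$, its position is then
\begin{equation}
\label{eq:wave}
Rt/8-qm/2+O(1).
\end{equation}

A cell has crossed wave $q$ by step $t$ if and only if its latest switch has $\varphi\geq q$. Up to an error $O(1)$, the number of such cells is thus $Rt-4mq$, truncated to the interval $[0,4m]$. Number the crossings of wave $q$ by the cells as $4mq+1,\dots,4mq+4m$, in order of their steps and with ties broken periodically. This count and \eqref{eq:wave} show that crossing number $j$ takes place at step $j/R+O(1)$. In particular, there are $O(1)$ crossings at each step.

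Let group $i$ consist of the crossings numbered $Ri+1,\dots,Ri+R$. The crossings of one period are the edges of an $R$-regular bipartite multigraph between $4m$ groups and the $4m$ cells. By K\H{o}nig's theorem, this graph has a perfect matching. We obtain a sequence $(P_i)_{i\in\Z}$ of period $4m$ that contains each cell once per period, together with a \emph{selected} crossing of $P_i$ at step $i+O(1)$.

\medskip
\emph{Step 2: Regular duos.} Let $\ell$ be a large constant divisible by $4$, to be chosen in Step 3, and assume that $m$ is large in terms of $\ell$. Give each switch $f$ of cells the time
\[
\tau(f)=L\,t(f)-\ell\bigl(\varphi(f)-\lfloor\varphi(f)\rfloor\bigr).
\]
The period becomes $T=4mL$. An appearance from $f$ to $f'$ now has length $L(t(f')-t(f))+O(1/m)$, plus $\ell$ if it crosses a wave. Call it \emph{exceptional} if it is long or crosses a wave. At any time, there are $O(1)$ exceptional appearances.

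For distinct cells $P,Q$ and $g\in G$, let $PQ[g]$ match $(P,\gamma)$ with $(Q,\gamma+g)$ for all $\gamma$. For $g\neq0$, let $P[g]$ match $(P,\gamma)$ with $(P,\gamma+g)$. Replace the appearance of $PQ$ from $f$ to $f'$ as follows.
\begin{itemize}
\item Start with $PQ[g_0]$ at time $\tau(f)$. For $b=1,\dots,R$, change to $PQ[g_b]$ at time $\tau(f')-2(R+1-b)$.
\item If the appearance crosses wave $q$, use $P[g_b]\cup Q[g_b]$ in place of $PQ[g_0]$ from time $\tau(f)+2$ to time $\tau(f')-2R$. Here $1\leq b\leq R$ and $b\equiv q\pmod R$.
\end{itemize}
All of these changes consist of disjoint switches, because $g+g=0$ in $G$. The same holds at a switch of cells, where the labels $g_R,g_0,g_R,g_0$ around the $4$-cycle sum to zero. We have obtained a periodic process on the regular duos in which every pair appears once per period. Each appearance has length at least $2-O(1/m)$. It has length $2+O(1/m)$ unless it comes from an exceptional appearance of cells.

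\medskip
\emph{Step 3: Hosts.} List the pairs of the matching $P_i[g_b]$ used at the selected crossing of $P_i$ as $a_jb_j$, for $i|G|/2\leq j<(i+1)|G|/2$, and do so periodically. Each regular duo occurs in this list once per period. Since $4j=Li+O(1)$, the appearance of $a_jb_j$ contains the interval $[4j-\ell+K,\,4j-K]$, where the constant $K$ does not depend on $\ell$.

For $\sigma\in\Z$, let \emph{tick} $\sigma$ be the time $2\sigma-\ell/2$, so the ticks are the even integers. Choose $\ell$ so large that the appearance of $a_jb_j$ contains ticks $2j+1,\dots,2j+h+5$ with $B+2$ units of time to spare at both ends. We interrupt this appearance to let $a_j$ and $b_j$ pass the hosts in opposite directions. Host $z_r$ is paired with $a_j$ from tick $2j+r$ until the next tick, and with $b_j$ from tick $2j+h+2-r$ until the next tick. As $h$ is odd, each host has exactly one partner at all times.

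Put $e=(h+1)/2$. For $r<h$, the hosts $z_r$ and $z_{r+1}$ exchange their partners $a_j$ and $b_{j+r-e}$ at tick $2j+r+1$, which is a switch. The remaining moves are
\[
\begin{array}{llcl}
\text{tick }2j+1: & z_1b_{j-e},\ a_jb_j &\to& z_1a_j,\ b_{j-e}b_j,\\
\text{tick }2j+2: & z_ha_{j-e+1},\ b_{j-e}b_j &\to& z_hb_j,\ a_{j-e+1}b_{j-e},\\
\text{tick }2j+3: & a_{j-e+1}b_{j-e} &\to& \{a_{j-e+1}\},\ \{b_{j-e}\},\\
\text{tick }2j+4: & \{a_{j-e}\},\ \{b_{j-e}\} &\to& a_{j-e}b_{j-e}.
\end{array}
\]
Thus, starting at tick $2j+1$, the partners of $a_j$ are $z_1,\dots,z_h,b_{j-1}$, and those of $b_j$ are $b_{j-e},z_h,\dots,z_1,b_{j+e},a_{j+1}$. Each then becomes a singleton, and the two are reunited at tick $2j+h+5$. This is a valid process of period $T$ on all the duos.

Let $E$ be the set of all pairs $b_{j-e}b_j$ and $a_{j+1}b_j$. Then $|E|=4m|G|$, and $E$ contains none of the pairs $a_jb_j$. In one period, the pairs in $E$ and the pairs $a_jb_j$ appear twice. Every other pair that contains a regular duo appears once, and every regular duo appears once as a singleton.

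We claim that at any time, only $O(1)$ pairs of $E$ are in their appearance from Step 2. A pair of $E$ has its duos in cells $P_i=(x,c)$ and $P_{i'}=(x',c')$ with $0\leq i<4m$ and $|i-i'|\leq h$, and each $i$ accounts for $O(1)$ pairs. If the two cells coincide, the appearance comes from an exceptional one. It therefore suffices to show that, for each $t$, only $O(1)$ values of $i$ allow $P_iP_{i'}\in M_t$. By \eqref{eq:wave},
\[
x\equiv v_ci/4\pm Ri/8+O(1)\pmod{m/2},
\]
and similarly for $x'$. Hence $x+x'\equiv\lambda i+O(1)\pmod{m/2}$, where
\[
\lambda\in\{-\tfrac12,\tfrac12,\tfrac32\}+\{0,\pm\tfrac R4\}.
\]
None of these finitely many values of $\lambda$ is zero. On the pairs of $M_t$, the sum $x+x'$ takes $O(1)$ values modulo $m$. For each such value and each $\lambda$, the congruence has $O(1)$ solutions with $0\leq i<4m$. This proves the claim.

\medskip
\emph{Step 4: Teams.} Write $d^0,d^1$ for the teams of a duo $d$. The four games between duos $c$ and $d$ form two \emph{halves} $\{c^0d^{\varepsilon},c^1d^{1+\varepsilon}\}$, labeled by $\varepsilon\in\Z_2$. We replace the parts of the process as follows.
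\begin{itemize}
\item A singleton $\{d\}$ becomes the game $d^0d^1$.
\item A pair that appears once per period starts with one half, and switches to the other half one unit of time before its appearance ends.
\item A pair that appears twice per period uses one half in each appearance, and the two halves are different.
\end{itemize}
A split or merge of duos becomes a switch of teams, whichever half is involved. A switch of duos becomes two switches of teams, provided that the labels of the two ending halves and the two starting halves sum to zero. We now choose the labels so that this always holds.

Consider the multigraph whose nodes are the switches of Step 2, taken modulo the period, and whose edges are the appearances of Step 2. It is connected, since the switches of any one duo lie on a closed walk and any two duos share a switch. Each edge carries a label at each of its ends. The two labels must be equal if the pair is in $E$, and different otherwise (this includes the interrupted pairs $a_jb_j$). Choose any such labels. Their total is
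\[
\binom{4m|G|}2-|E|\equiv0\pmod2,
\]
so an even number of nodes have a nonzero sum. Changing both labels on every edge of a path between two such nodes repairs these two nodes and affects no other. Repeating this, we satisfy all switches of Step 2. This determines, periodically, the halves of all pairs of regular duos.

Every switch of Step 3 creates at least one pair containing a host, and the starting half of that pair is still free. We choose these halves in chronological order from time $0$ on, making each sum zero.

We now have a process on the teams for all positive times, with only pairs and switches. Every game involving a regular team has exactly one appearance that ends in $(0,T]$. For two regular teams, this follows from periodicity. For a game with a host team, it holds because $0$ and $T$ are ticks. Furthermore, the process has the following properties.
\begin{itemize}
\item[(i)] Consecutive switches of a team are at least $1-O(1/m)$ apart.
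\item[(ii)] At any time, all but $O(1)$ teams have their next switch within time $1+O(1/m)$. The exceptions are the hosts, the teams in exceptional appearances of cells, and the teams covered by the claim in Step 3.
\item[(iii)] Every time interval of length $1/m$ contains $O(1)$ switches.
\end{itemize}
To see (iii), note first that Step 3 contributes $O(1)$ switches per unit of time. Every other switch is one of $O(1)$ switches whose times differ from some $\tau(f)$ by a bounded integer, and only $O(1)$ values of $t(f)$ are relevant to a given interval. For fixed $t(f)$, the time $\tau(f)$ is a constant plus $2\ell p(f)/m+\ell\lfloor\varphi(f)\rfloor$. The last term takes at most two values, and each integer is the position of $O(1)$ switches $f$. This gives (iii).

\medskip
\emph{Step 5: The schedule.} Play the blocks given by the switches in $(0,T]$ in chronological order, breaking ties arbitrarily. This sequence is linked and contains every game except those among the host teams.

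To make room for these, multiply by $1-B/T$ the times of the blocks that come from the moves of Step 3 or from the change of halves in a pair containing a host. These blocks move earlier by at most $B$. By the choice of $\ell$, the order of the games of each team is unchanged, and (i) still holds.

Every host team now plays its last game against a regular team at time $T-B$. The regular teams in the blocks moved from $T$ to $T-B$ have no later games, so we may regroup these blocks. For each $r$, let the games of $z_r^0$ and $z_r^1$ form a block, and let the other games form blocks by themselves. Finally, play the $B$ blocks of the schedule for the host teams at times $T-B+1,\dots,T$. Since its opening games are the games $z_r^0z_r^1$, the complete schedule is linked.

It remains to bound the rests. Choose a constant $K'$ such that the errors in (i) and (ii) are at most $K'/m$, and suppose that a team plays consecutive games at times $\theta<\theta'$. By (i), we have $\theta+1-K'/m\leq\theta'\leq T$. By (ii), all but $O(1)$ teams have a switch in $(\theta,\theta+1+K'/m]$. These switches have not been moved, since the hosts and the teams in exceptional appearances were excluded. By (iii), only $O(1)$ of them take place at time $\theta+1-K'/m$ or later. Hence $n-O(1)$ teams play strictly between $\theta$ and $\theta'$, and the team has a rest of at least $k-O(1)$ games.
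\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that an even number of teams can always be scheduled with the smallest possible rest difference index, with the advantage shared almost evenly, and with a bounded loss in the other two measures. Some loss is unavoidable. Suppose that both indices are required to be $1$. By Proposition \ref{prop:limits} and Theorem \ref{thm:four}, the best guaranteed rest time lies between $n/2-C$ and $n/2-3$ when $n\geq8$ is divisible by $4$, and no schedule exists when $n\equiv2\pmod4$.

The exact losses remain open. We do not know whether rest time $n/2-3$ is compatible with rest difference index $1$ for all even $n$. For $n\equiv2\pmod4$, we have not excluded $n/2-2$, which is attained for $n=6$ \cite{Suksompong}. For the same values of $n$, it would be interesting to decide whether the games-played difference index can always be reduced to $2$. The constants in Theorem \ref{thm:two} are too large to give a useful rest guarantee for tournaments of ordinary size, so a more economical construction would also have practical value.

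Lastly, our one-factorizations eliminate rest differences between matchdays only when every day has an even number of games. A version of Theorem \ref{thm:factorization} in which consecutive rounds form prescribed numbers of $4$-cycles and $6$-cycles would cover all formats that divide every round in the same way into days of at least two games.

\end{document}
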